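\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\Arw}{Arw}

\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{ej}[teo]{Example}

\title{A short proof of the geometric condition for strict complementarity in multifold conic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a direct proof, a few lines long, of the theorem in [H.~Ram\'irez~C. and V.~Roshchina, Optimization 69 (2020), no.~11, 2489--2507] that relates the strictly complementary blocks of a homogeneous conic system to two lineality spaces. The proof uses nothing beyond the definition of the relative interior. Read backwards, it shows that the necessary condition in that theorem is also sufficient, and we correct the example that was given against sufficiency. We then extend the characterization to optimization problems. Finally, we give a self-contained proof, under fewer hypotheses, that the complementarity partitions are invariant under linear reformulations.
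\end{abstract}

\section{Introduction}

By the Goldman--Tucker theorem \cite{GT}, a solvable linear program has a primal-dual solution in which, for each inequality, exactly one of the slack and the multiplier is positive. This divides the constraints into two classes. In a multifold conic program the inequalities become inclusions in cones $K_1,\dots,K_r$. Strict complementarity can then hold in some blocks and fail in others, and more classes are needed.

Bonnans and Ram\'irez \cite{BR} defined a partition into four sets, built around the set $R^0$ of blocks in which strict complementarity can be achieved. For the homogeneous system $Ax\in K$, Pe\~na and Roshchina \cite{PR} defined a partition into six sets. They described it through the lineality spaces of the cone $A^\top K^+$ and of its closure, where $K^+$ is the dual cone. Ram\'irez and Roshchina \cite[Theorem~6]{RR} brought the first partition into this geometric picture. They proved that
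\[
R^0\subseteq\tilde R,
\]
where $\tilde R$ consists of the blocks whose contribution to $A^\top K^+$ meets the two lineality spaces in the same set. We regard this as the main theorem of \cite{RR}. The other two theorems of that paper compare the partitions and establish their invariance, and we prove them here too.

The only earlier proof of the inclusion that we know is the one in \cite{RR}. It proceeds by contradiction: both lineality spaces are pulled back to the block, two auxiliary cones are formed, three nested affine hulls are compared, and an orthogonal decomposition supplies a direction in which the dual solution is perturbed. Our aim is to show that these constructions can all be dropped. It is enough to subtract the vector under examination from a large multiple of the dual solution. The orthogonality observation with which our proof starts appears in \cite{PR,RR}, and the idea of moving the dual solution within a face is already in \cite{RR}.

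The direct argument can be reversed, and gives $R^0=\tilde R$. The closest earlier result in this direction is due to Pataki \cite{Pataki}, whose necessary conditions for the closedness of $A^\top K^+$ include the existence of a strictly complementary pair. Related links between closedness and complementarity, for the cone taken as a whole, are studied in \cite{TW}.

Section~\ref{sec:part} recalls and compares the two partitions. In Section~\ref{sec:hom} we prove the main inclusion (Theorem~\ref{thm:main}) and its converse (Theorem~\ref{thm:conv}), revisit the example of \cite{RR}, and pass to optimization problems. Section~\ref{sec:equiv} deals with reformulations. No result of \cite{BR,PR,RR} is used in the proofs.

All spaces are finite-dimensional and Euclidean, and all cones contain the origin. For a convex cone $G$ we write $G^+=\{y \mid y^\top g\ge0\ \ \forall g\in G\}$ and $\Lin G=G\cap(-G)$.

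\section{The two partitions of a multifold conic problem}\label{sec:part}

Let $J=\{1,\dots,r\}$. For $j\in J$ let $K_j\subset\R^{q_j}$, $q_j\geq1$, be a regular cone, that is, a closed convex pointed cone with nonempty interior. Then $K_j^+$ is regular as well. Put $K=K_1\times\dots\times K_r$, let $A$ be a matrix with row blocks $A_j\in\R^{q_j\times n}$, and consider
\begin{align}
&\min\{c^\top x \mid Ax-b\in K\},\tag{P}\label{P}\\
&\max\{b^\top y \mid A^\top y=c,\ y\in K^+\}.\tag{D}\label{D}
\end{align}
Subscripts denote blocks, and $s=Ax-b$ is the slack of $x$. As in \cite{RR}, we assume throughout that the solution sets $S\eqref{P}$ and $S\eqref{D}$ are nonempty and that the optimal values agree. The \emph{optimal pairs} $(x,y)\in S\eqref{P}\times S\eqref{D}$ are then exactly the solutions of
\begin{equation}\tag{C}\label{C}
A^\top y=c,\qquad s_j\in K_j,\quad y_j\in F_j(s_j):=K_j^+\cap s_j^\perp\quad\forall j\in J.
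\end{equation}
Here $-F_j(s_j)$ is the normal cone to $K_j$ at $s_j$. In particular, $F_j(s_j)=\{0\}$ if and only if $s_j\in\intt K_j$. Define
\begin{align*}
B&=\{j \mid s_j\in\intt K_j\text{ for some optimal pair}\},\\
N&=\{j \mid y_j\in\intt K_j^+\text{ for some optimal pair}\},\\
R^0&=\{j \mid y_j\in\ri F_j(s_j)\text{ for some optimal pair}\},\\
B^0&=\{j \mid y_j=0\text{ for all optimal pairs}\},\\
N^0&=\{j \mid s_j=0\text{ for all optimal pairs}\}.
\end{align*}
The \emph{four-partition} consists of $B$, $N$, $R=R^0\setminus(B\cup N)$ and $T=J\setminus R^0$. The \emph{six-partition} consists of $B$, $N$ and
\[
B'=B^0\setminus(N^0\cup B),\quad N'=N^0\setminus(B^0\cup N),\quad O=B^0\cap N^0,\quad C=J\setminus(B^0\cup N^0).
\]

We use the relative interior in the following familiar form (cf.\ \cite[Theorem~6.4]{Rock}). For a point $g$ of a convex cone $G$,
\begin{equation}\label{eq:ri}
g\in\ri G\iff\text{for every $h\in G$ there is $t>0$ with $tg-h\in G$.}
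\end{equation}
Indeed, $g-h/t$ lies in the span of $G$ and tends to $g$ as $t\to\infty$, which gives the forward implication. For the converse, take $h\in\ri G$ and note that $tg\in h+G\subseteq\ri G$.

The next statement contains \cite[Theorem~2]{RR}. The two cases in its proof are the same as in \cite{RR}. We record the outcome as a pair of identities, because they show that $R^0$, $B^0$ and $N^0$ determine both partitions.

\begin{prop}\label{prop:compare}
We have $B=R^0\cap B^0$ and $N=R^0\cap N^0$. Consequently,
\[
R=R^0\cap C\subseteq C,\qquad T\supseteq(B^0\cup N^0)\setminus(B\cup N)=B'\cup N'\cup O.
\]
\end{prop}

\begin{proof}
If one of $s_j$, $y_j$ is interior for some optimal pair, then by \eqref{C} the other vanishes for all optimal pairs. Hence $B\subseteq R^0\cap B^0$ and $N\subseteq R^0\cap N^0$.

Conversely, take an optimal pair with $y_j\in\ri F_j(s_j)$. If $y_j=0$, then \eqref{eq:ri} gives $F_j(s_j)\subseteq\Lin K_j^+=\{0\}$, so $j\in B$. If $s_j=0$, then $F_j(s_j)=K_j^+$, so $j\in N$. The displayed relations now follow from the definitions; the last equality uses $B\cap N^0=N\cap B^0=\emptyset$, which holds because interior points of regular cones are nonzero.
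\end{proof}

\section{The geometric condition for feasibility problems}\label{sec:hom}

Suppose that $b=0$ and $c=0$. Every feasible pair is then optimal. Consider the convex cone
\[
Q=A^\top K^+=\sum_{i\in J}A_i^\top K_i^+
\]
and the index set
\[
\tilde R=\{j\in J \mid A_j^\top K_j^+\cap\Lin Q=A_j^\top K_j^+\cap\Lin\overline Q\}.
\]
Since $A_j^\top K_j^+\subseteq Q\subseteq\overline Q$, the relation $j\in\tilde R$ says precisely that
\begin{equation}\label{eq:test}
v\in K_j^+,\quad -A_j^\top v\in\overline Q\quad\Longrightarrow\quad -A_j^\top v\in Q.
\end{equation}

\begin{teo}[{\cite[Theorem~6]{RR}}]\label{thm:main}
If $b=0$ and $c=0$, then $R^0\subseteq\tilde R$.
\end{teo}

\begin{proof}
Let $(x,y)$ be a feasible pair with $y_j\in\ri F_j(A_jx)$, and let $v\in K_j^+$ satisfy $-A_j^\top v\in\overline Q$. Since $Ax\in K$, the functional $p\mapsto x^\top p$ is nonnegative on $Q$, and hence on $\overline Q$. Both vectors $\pm A_j^\top v$ lie in $\overline Q$, so $v^\top A_jx=0$, that is, $v\in F_j(A_jx)$. By \eqref{eq:ri}, $ty_j-v\in K_j^+$ for some $t>0$. As $A^\top y=0$,
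\[
-A_j^\top v=A_j^\top(ty_j-v)+\sum_{i\ne j}A_i^\top(ty_i)\in Q.\qedhere
\]
\end{proof}

This completes the proof of the main theorem; the rest of the section strengthens it. To reverse the steps we need only that nonempty convex sets have relative interior points, and that $G^{++}=\overline G$ for every convex cone $G$ \cite[Theorem~6.2 and Section~14]{Rock}. The construction of the dual solution $y'$ below follows the proof of \cite[Theorem~1]{PR}.

\begin{teo}\label{thm:conv}
If $b=0$ and $c=0$, then $R^0=\tilde R$.
\end{teo}

\begin{proof}
Let $j\in\tilde R$. The sets $S\eqref{P}=Q^+$ and $S\eqref{D}=K^+\cap\ker A^\top$ are convex cones. Choose $x\in\ri S\eqref{P}$ and $y\in\ri S\eqref{D}$, and let $v\in F_j(A_jx)$.

For every $x'\in S\eqref{P}$, relation \eqref{eq:ri} gives $\lambda>0$ with $\lambda x-x'\in S\eqref{P}$, and so
\[
0\le v^\top A_j(\lambda x-x')=(-A_j^\top v)^\top x'.
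\]
Thus $-A_j^\top v\in Q^{++}=\overline Q$. By \eqref{eq:test}, $-A_j^\top v=A^\top w$ for some $w\in K^+$. Adding $v$ to the $j$th block of $w$ produces a point $y'\in S\eqref{D}$. By \eqref{eq:ri} there is $t>0$ with $ty-y'\in S\eqref{D}\subseteq K^+$, whence
\[
ty_j-v=(ty_j-y'_j)+w_j\in K_j^+.
\]
Both $y_j$ and $v$ are orthogonal to $A_jx$, so $ty_j-v\in F_j(A_jx)$. Since $v$ was arbitrary, \eqref{eq:ri} yields $y_j\in\ri F_j(A_jx)$, and $j\in R^0$. The other inclusion is Theorem~\ref{thm:main}.
\end{proof}

Theorem~\ref{thm:conv} contradicts \cite[Example~7]{RR}, according to which the inclusion can be strict. The discrepancy comes from the computation of $Q$ in that example. Below, $L_m=\{(u_0,\bar u)\in\R\times\R^m \mid u_0\ge\|\bar u\|\}$ is the Lorentz cone.

\begin{ej}
The data of \cite[Example~7]{RR} are $K=K^+=L_3\times\R_+\times\R^3_+$ and
\[
A^\top=\left[\begin{array}{cccc|c|ccc}
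0&1&0&0&0&1&0&0\\
0&0&1&0&-1&0&1&0\\
1&0&0&1&0&0&0&1
\end{array}\right],
\]
so that
\[
Q=\{(u_1+v_1,\ u_2-w+v_2,\ u_0+u_3+v_3) \mid u\in L_3,\ w\ge0,\ v\in\R^3_+\}.
\]
It is correctly found there that $R^0=\{1,2\}$. It is then asserted that $Q$ is closed, which would give $3\in\tilde R$.

Let $p=(1,0,0)\in\R^3_+=A_3^\top K_3^+$. Taking $u=(\sqrt{k^2+1},-1,0,-k)$, $w=0$ and $v=0$, we obtain
\[
Q\ni\bigl(-1,\,0,\,\sqrt{k^2+1}-k\bigr)\longrightarrow-p\qquad(k\to\infty).
\]
On the other hand, if a point of $Q$ has third coordinate zero, then $u_0+u_3=0$. This forces $u_1=0$, so the first coordinate is $v_1\ge0$. Therefore $-p\in\overline Q\setminus Q$. The cone $Q$ is not closed and $3\notin\tilde R$, in agreement with Theorem~\ref{thm:conv}.
\end{ej}

In \cite[Section~5]{RR} it is asked how the geometric description extends to optimization problems. The usual device of homogenization answers this. Let $b$ and $c$ be arbitrary, let $\nu$ be the common optimal value of \eqref{P} and \eqref{D}, and define
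\[
X=\{(x,\tau)\in\R^n\times\R \mid c^\top x=\tau\nu\},\qquad \hat A(x,\tau)=Ax-\tau b\quad\text{for }(x,\tau)\in X.
\]
We view $\hat A$ as a matrix by choosing an orthonormal basis of $X$.

\begin{prop}\label{prop:opt}
Problem \eqref{P} has the same sets $R^0$, $B^0$, $N^0$, and hence the same partitions, as the homogeneous problem with data $(\hat A,K)$. In particular, the set $R^0$ of \eqref{P} equals the set $\tilde R$ formed with $\hat A$ in place of $A$.
\end{prop}

\begin{proof}
Since $X^\perp$ is spanned by $(c,-\nu)$, we have $\hat A^\top y=0$ if and only if $A^\top y=\sigma c$ and $b^\top y=\sigma\nu$ for some $\sigma\in\R$. Taking $\tau=\sigma=1$, we see that an optimal pair of \eqref{P}--\eqref{D} gives a homogeneous pair with the same slack and multiplier.

Conversely, let $((x,\tau),y)$ be a feasible homogeneous pair, with slack $s=Ax-\tau b$ and with $\sigma$ as above. Fix an optimal pair $(x^*,y^*)$ with slack $s^*$, and a number $\lambda>\max\{|\tau|,|\sigma|\}$. The points
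\[
x'=\frac{x+\lambda x^*}{\tau+\lambda},\qquad y'=\frac{y+\lambda y^*}{\sigma+\lambda}
\]
are feasible for \eqref{P} and \eqref{D} with value $\nu$, so they are optimal. The slack of $x'$ is $s'=(s+\lambda s^*)/(\tau+\lambda)$. By pointedness, $s_j\ne0$ implies $s'_j\ne0$, and $y_j\ne0$ implies $y'_j\ne0$. This settles $N^0$ and $B^0$.

Finally, suppose that $y_j\in\ri F_j(s_j)$. Every $v\in F_j(s'_j)$ lies in $F_j(s_j)$, because $v^\top s_j$ and $v^\top s_j^*$ are nonnegative. Hence $ty_j-v\in K_j^+$ for some $t>0$. Then $t(\sigma+\lambda)y'_j-v$ lies in $K_j^+$ and is orthogonal to $s'_j$, so $y'_j\in\ri F_j(s'_j)$ by \eqref{eq:ri}. This settles $R^0$, and the last claim follows from Theorem~\ref{thm:conv}.
\end{proof}

\section{Equivalent formulations}\label{sec:equiv}

Let $\K_j$ be regular cones and $M_j$ linear maps such that
\begin{equation}\label{eq:lift}
u\in K_j\iff M_ju\in\K_j\qquad(j\in J).
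\end{equation}
With $\K=\K_1\times\dots\times\K_r$ and $M=\operatorname{diag}(M_1,\dots,M_r)$, problem \eqref{P} can be rewritten as
\begin{equation}\tag{MP}\label{MP}
\min\{c^\top x \mid M(Ax-b)\in\K\}.
\end{equation}
The invariance results \cite[Proposition~9 and Theorem~10]{RR} rest on three lemmas of \cite{BR}. They assume that $M$ is injective, that $M^\top\K^+$ is closed, and that a point $u\in K_j$ lies on the boundary of $K_j$ exactly when $M_ju$ lies on the boundary of $\K_j$. For the six-partition they also assume that $\K^+\cap\ker M^\top=\{0\}$. The boundary condition alone implies the hypothesis of the next theorem, which therefore contains both results.

\begin{teo}\label{thm:inv}
Assume \eqref{eq:lift}. If the range of $M_j$ meets $\intt\K_j$ for every $j\in J$, then \eqref{P} and \eqref{MP} have the same four-partition and the same six-partition.
\end{teo}

\begin{proof}
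By \eqref{eq:lift}, $\ker M_j\subseteq\Lin K_j=\{0\}$. Choose $e$ and $\gamma>0$ such that $\K_j$ contains the closed ball of radius $\gamma$ about $M_je$. Then
\begin{equation}\label{eq:coercive}
e^\top M_j^\top w\ge\gamma\|w\|\qquad\forall w\in\K_j^+.
\end{equation}
A sequence in $\K_j^+$ whose image under $M_j^\top$ converges is therefore bounded, so $M_j^\top\K_j^+$ is closed. Its dual cone is $K_j$ by \eqref{eq:lift}, and hence $M_j^\top\K_j^+=K_j^+$.

Comparing the systems \eqref{C} of the two problems, we now see that $(x,z)$ solves the one for \eqref{MP} if and only if $z\in\K^+$ and $(x,M^\top z)$ solves the one for \eqref{P}, and that every optimal pair of \eqref{P} arises in this way. In particular, strong duality holds for \eqref{MP}. The sets $N^0$ agree because $M_j$ is injective, and the sets $B^0$ agree by \eqref{eq:coercive}.

For $s_j\in K_j$, the map $M_j^\top$ sends $\K_j^+\cap(M_js_j)^\perp$ onto $F_j(s_j)$. A linear map sends the relative interior of a convex set onto the relative interior of its image \cite[Theorem~6.6]{Rock}, so
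\[
M_j^\top\ri\bigl(\K_j^+\cap(M_js_j)^\perp\bigr)=\ri F_j(s_j).
\]
Since the blocks of a multiplier can be lifted independently, the sets $R^0$ agree too. By Proposition~\ref{prop:compare}, these three sets determine both partitions.
\end{proof}

The standard semidefinite representation of the Lorentz cone is
\[
u\in L_m\iff\Arw(u):=\begin{pmatrix}u_0&\bar u^\top\\ \bar u&u_0I_m\end{pmatrix}\succeq0.
\]
As $\Arw(1,0)$ is the identity matrix, Theorem~\ref{thm:inv} applies. We recover the conclusion of \cite{RR} that this reformulation of a second-order cone program leaves both partitions unchanged.

\section{Conclusions}

The inclusion $R^0\subseteq\tilde R$ comes down to one fact: a large multiple of a relative interior point of a cone dominates any given element of that cone. Applied to the two solution cones, the same fact gives the reverse inclusion. Together with the description of $B^0$ and $N^0$ in \cite[Theorem~1]{PR}, this shows that the four-partition, like the six-partition, is determined by the position of the blocks relative to $\Lin Q$ and $\Lin\overline Q$. By Proposition~\ref{prop:opt}, the same is true after homogenization for every multifold conic program that satisfies strong duality.

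\end{document}
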